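# On the Least Possible Bias of Sampled Bounds in Discrete Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Foreword

Stochastic branch and bound relies on lower bounds obtained by simulation. The standard bound interchanges minimization and expectation over a sample of $m$ scenarios. For $2^n$ actions with costs in $[0,1]$, it misses the optimal value by at most $\sqrt{n/m}$. Repeating the experiment removes noise, but it does not remove this bias.

We prove that, in the worst case over problems and unknown distributions, no estimate based on $m$ independent scenarios has a bias of smaller order, whatever its variance or computational cost. This holds for all large $n$ and all $n\le m\le \exp(n^{c/\ln\ln n})$. In the same range we determine how many subsets branch and bound needs for an accuracy of this order, given a fixed binary partition rule and valid, monotone sampled bounds.

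## 1 Introduction

This paper determines how far the sampled lower bounds in the method of Norkin, Ermoliev and Ruszczyński [14] can be improved. Their method minimizes $F(x)=\mathbf Ef(x,\theta)$ over a finite set $X$. It partitions $X$ and averages repeated observations of a random bound on each subset. The averages converge to the expectation of one observation, so the bias of that observation limits the accuracy that a partition can certify.

The smallest example suggests that much can be gained. Let two actions cost $\theta$ and $1-\theta$, where $\theta\in\{0,1\}$ has an unknown mean $\mu$. The smaller of the two sample averages has a bias of order $m^{-1/2}$ at $\mu=1/2$. The expectations of functions of $m$ observations, however, are exactly the polynomials of degree at most $m$ in $\mu$. By Bernstein's theorem on the absolute value [8], the best of them is within order $1/m$ of $\min(\mu,1-\mu)$. The same order can be reached for any fixed number of actions.

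In the allocation of indivisible resources, $n$ binary decisions give $2^n$ actions, far more than the number of scenarios. All actions are exposed to the same scenario, so their costs are dependent. We show that the gain then disappears. For costs in $[0,1]$, the least worst-case bias $\beta(2^n,m)$ satisfies

$$c\sqrt{n/m}\le\beta(2^n,m)\le\sqrt{n/m}\qquad\text{for large } n \text{ and } n\le m\le\exp(n^{c/\ln\ln n}). \tag{1.1}$$

This range includes all polynomial and quasi-polynomial sample sizes $m\ge n$. The upper bound is classical, and the lower bound is our main result.

The interchange bound with several scenarios was studied in [12] and [15]. Proposals for reducing its bias include the jackknife [17], bagging [11] and smoothing [7]. For the nonexistence of exactly unbiased estimates, see [3] and [19]. Standard testing arguments bound bias and noise together, so they do not exclude an estimate with small bias and large variance. The connection between bias and polynomial approximation is well known [6], [10]. For the present problem we know of no published bound on the bias alone beyond the order $1/m$ described above.

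The closest mathematical results concern polynomial approximation of Boolean formulas. Bun and Thaler [5] introduced a recursive amplification of the required degree. Sherstov [18] constructed, for each $\delta>0$, disjunctions of constant-size conjunctions in $k$ variables that require degree $\Omega(k^{1-\delta})$. These formulas are applied in [9] to a different question about maxima of inner products. Combined with the distributions of section 3.4, they would give a bias bound of the type $m^{-1/2-\delta}$. For the exact order (1.1) we need degree proportional to the number of variables, even when a constant fraction of the conditions in every conjunction is violated. We give a direct construction with both properties.

Section 2 defines the model. The lower bound is proved in section 3 and applied to branch and bound in section 4. Section 5 lists the remaining questions. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

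## 2 Models of sampled bounds

A *problem* consists of finite sets $X$ and $\Theta$ and a known function $f:X\times\Theta\to[0,1]$. The law $\mathbf P$ of $\theta$ is unknown. Put

$$F(x)=\mathbf Ef(x,\theta),\qquad F^*(S)=\min_{x\in S}F(x),\qquad F^*=F^*(X).$$

An *estimate* is an arbitrary real function $\xi(\theta_1,\dots,\theta_m)$ of independent scenarios with law $\mathbf P$. Auxiliary randomization is allowed, since it can be averaged out. Define

$$\beta(N,m)=\sup_{f:\ |X|\le N}\ \inf_{\xi}\ \sup_{\mathbf P}\ |\mathbf E\xi-F^*|.$$

An estimate is *valid* if $\mathbf E\xi\le F^*$ for every law. Subtracting its worst-case bias makes any estimate valid, so requiring validity changes $\beta$ by a factor of at most two.

**Example 1.** *Interchange of minimization and expectation*

Let $\xi=\min_x\frac1m\sum_{k=1}^m f(x,\theta_k)$. For $m=1$ this is the estimate of [14, section 4.1]. Hoeffding's lemma and the usual bound on the maximum of sub-Gaussian variables give

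$$0\le F^*-\mathbf E\xi\le\sqrt{\frac{\ln|X|}{2m}}. \tag{2.1}$$

**Example 2.** *Stochastic knapsack*

Suppose that the functions $f(x,\cdot)$ span a space of dimension $r$. For a knapsack with $n$ items and random linear costs, $r\le n$. The standard polynomial device gives a bias of at most $Cr^2/m$, as follows. We may assume $m\ge r\ge1$.

Among the functions $f(x,\cdot)$, choose a basis $f(x_1,\cdot),\dots,f(x_r,\cdot)$ with the largest absolute determinant. By Cramer's rule, every $f(x,\cdot)$ has coefficients in $[-1,1]$ in this basis. Hence $F^*$ is a function of $(F(x_1),\dots,F(x_r))\in[0,1]^r$ that is 1-Lipschitz in each variable.

Jackson's operator of degree $k$ has norm one and approximates a 1-Lipschitz function within $C/k$ [8]. Apply it in each variable with $k=\lfloor m/r\rfloor$. The resulting polynomial has degree at most $m$ and error at most $Cr^2/m$. Each of its monomials has an unbiased estimate, obtained by using a separate scenario for each factor.

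Since $r\le|X|$ in every problem, we also have

$$\beta(N,m)\le CN^2/m. \tag{2.2}$$

**Example 3.** *Pollution control*

Convexity does not give the same advantage as linearity. In the pollution model of [14], take $2n$ sources with unit emissions and a budget that suffices to shut down $n$ of them. For each set $A$ of $n$ sources introduce a receptor with safe level $n-1$. Its transfer coefficients are $(n-1+\theta_A)/n$ from the sources in $A$ and zero from the others, where $\theta_A\in[0,1]$.

The plan that leaves exactly $A$ in operation has total penalty $\theta_A$, and plans that do not exhaust the budget are dominated. Thus this model, with exponentially many receptors, contains every joint law of costs for $2^n$ actions.

## 3 Lower bound on the bias

### 3.1 Outline of the construction

The expectation of an estimate is a polynomial of degree $m$ in the scenario probabilities. We need optimal values that no such polynomial can follow.

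We hide a short word, satisfying many linear equations, in a long random list. Sections 3.2 and 3.3 show that a bounded function cannot detect the word, even if its degree is a small constant fraction of the length of the list. In section 3.4 the list determines the law of $\theta$, and an action is a guess of the word and its location.

A function $p$ of a list has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ entries. We allow real $d$ and write $\|p\|=\max|p|$. The entries will belong to a finite vector space $\Gamma$ over $\mathbb F_2$. We use two standard facts (compare [13]).

**Lemma 3.1**

(i) *Let $p:\Gamma^\ell\to\mathbb R$ be symmetric and of degree at most $d$. For $\nu\in\mathbb Z_+^\Gamma$ with sum at most $\ell$, let $\bar p(\nu)$ be the expectation of $p$ on a list with $\nu_z$ copies of each $z\in\Gamma$, completed by independent uniform entries. Then $\bar p$ agrees with a polynomial of degree at most $d$ in $\nu$.*

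(ii) *Let $g$ be a univariate polynomial of degree at most $d$ with $|g|\le1$ on $\{0,1,\dots,M\}$, where $M\ge2d^2$. Then $|g'|\le4d^2/M$ and $|g''|\le8d^4/M^2$ on $[0,M]$.*

**Proof.** (i) Expand $p$ in products of characters of $\Gamma$. Averaging removes the products with a nontrivial character at a uniform entry. By symmetry, what remains is a fixed linear combination of sums
$$\sum\chi_1(z_{i_1})\cdots\chi_k(z_{i_k}),\qquad k\le d,$$
taken over distinct prescribed entries. The number of such $k$-tuples with given values is a product of falling factorials in $\nu$ of total degree $k$.

(ii) Let $B=\max_{[0,M]}|g|$. Markov's inequality gives $|g'|\le2d^2B/M\le B$. Every point is within $1/2$ of an integer, so $B\le1+B/2$ and $B\le2$. This gives the first bound. Markov's inequality applied to $g'$ gives the second. ∎

### 3.2 Splitting of symbols

Let $a\ge2$. To *split* a symbol $s=(s^1,\dots,s^{a-1})\in\Gamma^{a-1}$, draw a uniform mask $r\in\Gamma$ and form the $a$ entries

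$$r,\ r+s^1,\ \dots,\ r+s^{a-1}.$$

Each entry is uniform, whatever $s$ is. The map from $(s,r)$ to these entries is a bijection, so a uniform symbol splits into independent uniform entries.

The next lemma says that splitting lowers the degree of a bounded function, up to a small error. Its proof tests the function on lists with many repeated entries, a device that goes back to the collision bound of [1].

**Lemma 3.2** *Let $D\ge2$ be an integer, and let $p:\Gamma^{2a\ell}\to\mathbb R$ be symmetric and of degree at most $\ell/D^5$. Let $q(s_1,\dots,s_\ell)$ be the expectation of $p$ on the list obtained by splitting $s_1,\dots,s_\ell$ independently and adding $a\ell$ independent uniform entries. Then there is a symmetric function $\tilde q$ of degree at most $17\ell/D^6$ such that*

$$\|q-\tilde q\|\le2e^{-\ell/D^6}\|p\|.$$

**Proof.** Put $d=\ell/D^5$, $M=D^5$ and $\eta=4/D^6$. By Lemma 3.1(ii) and Taylor's formula, every polynomial $g$ of degree at most $D$ satisfies

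$$|g(1)-g(0)-g'(0)|\le\eta\max_{\tau\in\{0,\dots,M\}}|g(\tau)|.$$

By the Hahn–Banach theorem, the functional on the left is represented by weights $\sigma_0,\dots,\sigma_M$ with $\sum_\tau|\sigma_\tau|\le\eta$. Thus

$$\sum_{\tau=0}^M\sigma_\tau\tau^k=\begin{cases}0,&k=0,1,\\ 1,&2\le k\le D.\end{cases} \tag{3.1}$$

Let $v\in\mathbb Z_+^\Gamma$ be the random vector that counts the entries obtained by splitting $s$. On polynomials $h$ on $\mathbb R^\Gamma$ define the operator

$$(A_s(\tau)h)(\nu)=\mathbf Eh(\nu+\tau v).$$

Taylor's formula gives $A_s(\tau)=\sum_k\tau^kB_{s,k}$, where $B_{s,k}=\mathbf E\,\partial_v^k/k!$ lowers the degree by at least $k$. All these operators commute. Because each entry is uniform, $B_{s,1}=\partial_{\mathbf Ev}$ does not depend on $s$, and we denote it by $B_1$.

Set $H_s=\sum_\tau\sigma_\tau A_s(\tau)$. By (3.1), $H_s$ lowers the degree by at least two, and

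$$A_s(1)=I+B_1+H_s+R_s, \tag{3.2}$$

where $R_s$ lowers the degree by more than $D$. With the polynomial $\bar p$ of Lemma 3.1(i), define for complex $z$

$$Q(z)=\Big[\prod_{i=1}^{\ell}\big(A_{s_i}(1)+(z-1)H_{s_i}\big)\,\bar p\Big](0)=\sum_k q_k(s_1,\dots,s_\ell)z^k.$$

Then $Q(1)=q$, and every $q_k$ is symmetric. We expand this product in two ways.

First expand in powers of $z-1$. A term with $j>d$ factors $H$ vanishes. A term with $j\le d$ such factors evaluates $\bar p$ only at nonnegative integer vectors with sum at most $a(\ell+Md)=2a\ell$. At these vectors $|\bar p|\le\|p\|$, so the term has modulus at most $|z-1|^j\eta^j\|p\|$. Consequently, on $|z|=e$,

$$|Q(z)|\le(1+(e+1)\eta)^\ell\|p\|\le e^{15\ell/D^6}\|p\|.$$

Cauchy's inequality yields $\|q_k\|\le e^{15\ell/D^6-k}\|p\|$. Hence

$$\tilde q=\sum_{k\le16\ell/D^6}q_k$$

is within $2e^{-\ell/D^6}\|p\|$ of $q$.

Next use (3.2) to write the $i$th factor as $(I+B_1)+R_{s_i}+zH_{s_i}$. A nonzero term of $q_k$ contains $k$ factors $H$ and at most $d/D$ factors $R$. Its other factors do not depend on the symbols. Therefore $q_k$ has degree at most $k+\ell/D^6$, which gives the required degree of $\tilde q$. ∎

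### 3.3 Repeated splitting

Fix integers $b\ge2$ and $D\ge D_0$. For $j\ge1$ put

$$a_j=\min\{(j+1)^2,b\},\qquad D_j=\big\lceil D^{1.1^{\,j-1}}\big\rceil .$$

The numbers $D_j$ grow doubly exponentially, and $D_{j+1}\le2D_j^{1.1}$. We can therefore fix the absolute constant $D_0$ so that, for all $j$,

$$34\,a_{j+1}D_{j+1}^5\le D_j^6,\qquad D_j\ge10^7\,4^j. \tag{3.3}$$

Let $\Gamma_0=\Gamma$ and $\Gamma_j=\Gamma_{j-1}^{a_j-1}$ for $j=1,\dots,J$. Split the symbol $0\in\Gamma_J$ into $a_J$ symbols of $\Gamma_{J-1}$. Split each of these with independent masks, and continue down to $\Gamma_0$. Define

$$W=\prod_{j=1}^Ja_j,\qquad \rho=\prod_{j=1}^J\Big(1-\frac1{a_j}\Big).$$

The result of the splitting is a random word in $\Gamma^W$. Let $\mathcal C$ be the set of its possible values. The top symbol and all the masks together correspond bijectively to words, and $|\Gamma_J|=|\Gamma|^{\rho W}$. Hence

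$$|\mathcal C|=|\Gamma|^{(1-\rho)W}. \tag{3.4}$$

Since $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$ and $1-1/b\ge e^{-2/b}$, we have

$$\rho\ge\max\{2^{-J},\ \tfrac12e^{-2J/b}\}. \tag{3.5}$$

For $b=2$ the words are those with sum zero, as in the $k$-sum problem [2]. For large $b$ they satisfy a number of equations proportional to their length. This will give the exact order in (1.1).

Choose an integer $\ell_J$ and define the other list lengths so that

$$D_J^7\le\ell_J\le D_J^{11},\qquad \ell_{j-1}=2a_j\ell_j. \tag{3.6}$$

Thus $\ell_0=2^JW\ell_J$. Let $\mathbf E_0$ denote expectation over a uniform list in $\Gamma^{\ell_0}$. Let $\mathbf E_1$ denote expectation over the list formed by completing the random word with independent uniform entries and permuting all entries at random.

**Lemma 3.3** *If $p:\Gamma^{\ell_0}\to\mathbb R$ has degree at most $\ell_0/(8D^5)$, then*

$$|\mathbf E_1p-\mathbf E_0p|\le\rho^2\|p\|/1000.$$

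**Proof.** Let $p_0$ be the average of $p$ over permutations of the entries. It has the same two expectations, and its degree is at most $\ell_1/D_1^5$ because $a_1\le4$.

Apply Lemma 3.2 successively with parameters $(a_j,\ell_j,D_j)$. This produces symmetric functions $p_j$ on $\Gamma_j^{\ell_j}$ of degree at most $17\ell_j/D_j^6$. For $j<J$ the next application is permitted, since (3.3) gives

$$17\ell_j/D_j^6=34a_{j+1}\ell_{j+1}/D_j^6\le\ell_{j+1}/D_{j+1}^5.$$

By (3.6), $\ell_j/D_j^6\ge2^{J-j}D_J$. The relative errors $2e^{-\ell_j/D_j^6}$ thus sum to at most $4e^{-D_J}$, and $\|p_j\|\le2\|p\|$ for all $j$.

Let $\Delta_j$ be the expectation of $p_j$ on the level-$j$ descendants of $0\in\Gamma_J$, completed uniformly, minus its expectation on a uniform list. Uniform symbols split into independent uniform entries. So the same difference, computed for the function $q$ in the $j$th application of Lemma 3.2, equals $\Delta_{j-1}$. Summing the errors gives

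$$|\Delta_0-\Delta_J|\le16e^{-D_J}\|p\|.$$

Finally, let $g(i)$ be the expectation of $p_J$ on $i$ zeros completed uniformly, for $0\le i\le\ell_J$. By Lemma 3.1(i), this is a polynomial of degree at most $d=17\ell_J/D_J^6$. We have $d^2/\ell_J\le289/D_J\le 1/2$, so Lemma 3.1(ii) gives

$$|\Delta_J|=|g(1)-g(0)|\le2312\|p\|/D_J.$$

Hence $|\Delta_0|\le2328\|p\|/D_J$. The assertion follows from (3.3) and $\rho^2\ge4^{-J}$. ∎

### 3.4 The optimization problem

**Theorem 3.4** *There is an absolute constant $C$ with the following property. Let $m\ge n$, $b\ge2$ and $D\ge D_0$ be integers such that*

$$n\ge t^{C\ln b}\ln D,\qquad\text{where}\quad t=2+\frac{\ln(m/n)}{\ln D}. \tag{3.7}$$

*Then there are a problem with at most $2^n$ actions, a finite family of laws, and a number $\alpha\ge\frac15D^{-6}\sqrt{n/m}$ such that*

(i) *$|F^*-1/2|\le\alpha$ for every law of the family;*

(ii) *for every estimate $\xi$ based on $m$ scenarios, some law of the family gives*
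$$|\mathbf E\xi-F^*|\ge2^{-10}\,t^{-56/b}\,\alpha.$$

**Proof.** *Parameters.* Put $K=D^{12}m/n=D^{t+10}$, and let $J$ be the least index with $D_J^{11}\ge K$. Then $J\ge2$ and $1.1^{J-2}<(t+10)/11\le t$, so

$$J\le14\ln t. \tag{3.8}$$

Moreover, $K>D_{J-1}^{11}\ge(D_J/2)^{10}$. By (3.3), the integer $\ell_J=\lceil K/2^J\rceil$ therefore satisfies (3.6), and

$$KW\le\ell_0\le2KW. \tag{3.9}$$

We have $1/\rho\le W\le t^{14\ln b}$ and $\ln K=(t+10)\ln D$. For sufficiently large $C$, condition (3.7) thus implies $n\ge16W\rho^{-1}\log_2\ell_0$. Set

$$\lambda=2\lfloor n/(2W)\rfloor,\qquad w=\lambda W,\qquad \Lambda=\lambda\ell_0.$$

Then

$$n/2\le w\le n,\qquad \ell_0^W\le2^{\rho w/8}. \tag{3.10}$$

*Labels.* By the Gilbert–Varshamov bound, there is a binary $(\lambda/2)\times\lambda$ matrix $G$ in which every nontrivial combination of rows has more than $\lambda/10$ ones. Take $\Gamma=\mathbb F_2^{\lambda/2}$. Identify $\{\pm1\}^\lambda$ with $\mathbb F_2^\lambda$, and call $Gu$ the *label* of a sign vector $u$. A vector $y\in\{\pm1\}^\Lambda$ consists of $\ell_0$ blocks of length $\lambda$, so it has a list of $\ell_0$ labels. This is the coset coding of [16]; see [4] for related reductions of the alphabet.

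*Actions.* Choose a word $(z_1,\dots,z_W)\in\mathcal C$ and distinct blocks $i_1,\dots,i_W$. Fill each block $i_j$ with a sign vector of label $z_j$, and fill the other blocks with zeros. Let $X\subset\{-1,0,1\}^\Lambda$ consist of all vectors obtained in this way. Each has $w$ nonzero coordinates. By (3.4) and (3.10),

$$|X|\le\ell_0^W\,|\mathcal C|\,2^{w/2}\le2^{(1-3\rho/8)w}\le2^n. \tag{3.11}$$

*Costs and laws.* Let $\Theta=\{\pm1\}^\Lambda$. With $\operatorname{sign}0=0$, define

$$f(x,\theta)=\frac{1-\operatorname{sign}\langle x,\theta\rangle}2,\qquad \mathbf P_y(\theta)=2^{-\Lambda-1}\Big(1+\frac{\langle y,\theta\rangle}{\sqrt\Lambda}\Big)^2,\quad y\in\{\pm1\}^\Lambda.$$

For uniform $\theta$, the variable $\langle y,\theta\rangle$ has mean zero and variance $\Lambda$. Hence $\mathbf P_y$ is a probability law.

Let $\kappa$ be the expected absolute value of a sum of $w$ independent uniform signs. Hölder's inequality, applied with the second and fourth moments, gives $\kappa\ge\sqrt{w/3}$. By symmetry, the uniform average of $\theta_i\operatorname{sign}\langle x,\theta\rangle$ is $\kappa x_i/w$. The sign is an odd function of $\theta$, so only the linear term of $\mathbf P_y$ contributes to its expectation. Under $\mathbf P_y$ we obtain

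$$F^*=\frac12-\alpha\Phi(y),\qquad \Phi(y)=\max_{x\in X}\frac{\langle x,y\rangle}w,\qquad \alpha=\frac{\kappa}{2\sqrt\Lambda}.$$

By (3.9), $\alpha\ge\sqrt{W/(12\ell_0)}\ge(24K)^{-1/2}$, which gives the stated bound on $\alpha$. Since $|\Phi|\le1$, assertion (i) follows.

*The hidden word changes the optimal value.* Extend $\mathbf E_0$ and $\mathbf E_1$ to $y$ by drawing the blocks independently and uniformly, given their labels. Under $\mathbf E_1$ some action agrees with $y$ on its whole support, so $\mathbf E_1\Phi=1$.

Under $\mathbf E_0$ the vector $y$ is uniform. Put $\gamma=\rho^2/64$. The binary entropy of $\gamma$ is at most $2\sqrt\gamma=\rho/4$. Hence a fixed action disagrees with $y$ in at most $\gamma w$ coordinates of its support with probability at most $2^{-(1-\rho/4)w}$. By (3.11) and (3.10), the event $\Phi>1-2\gamma$ has probability at most $2^{-\rho w/8}\le1/2$. Therefore

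$$\mathbf E_1\Phi-\mathbf E_0\Phi\ge\gamma. \tag{3.12}$$

*No estimate follows this change.* Suppose that $\xi$ has bias at most $\alpha\gamma/4$ under every $\mathbf P_y$. The function

$$g(y)=\frac1\alpha\Big(\frac12-\sum_{\theta_1,\dots,\theta_m}\xi(\theta_1,\dots,\theta_m)\prod_{k=1}^m\mathbf P_y(\theta_k)\Big)$$

is a polynomial of degree at most $2m$ in $y$. It satisfies $\|g-\Phi\|\le\gamma/4$, and in particular $\|g\|\le2$.

Let $p$ be the conditional expectation of $g$ given the labels. Consider a product of distinct signs from one block. Given the label, it has mean zero unless its support is a combination of rows of $G$. A nonempty support of this kind has more than $\lambda/10$ elements. So a monomial of $g$ with nonzero conditional expectation meets at most $20m/\lambda$ blocks. By (3.9) and (3.10), the degree of $p$ is at most

$$\frac{20m}\lambda\le\frac{40Wm}n\le\frac{40\,\ell_0}{D^{12}}\le\frac{\ell_0}{8D^5}.$$

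Lemma 3.3 gives $|\mathbf E_1g-\mathbf E_0g|\le\rho^2/500$. But (3.12) gives $\mathbf E_1g-\mathbf E_0g\ge\gamma/2=\rho^2/128$, a contradiction.

Thus the bias exceeds $\alpha\rho^2/256$ under some $\mathbf P_y$. By (3.5) and (3.8), $\rho^2\ge\frac14t^{-56/b}$, which proves (ii). ∎

**Corollary 3.5** *Let $n$ be sufficiently large and $m\ge n$.*

(i) *If $m\le\exp(n^{c/\ln\ln n})$, then $c\sqrt{n/m}\le\beta(2^n,m)\le\sqrt{n/m}$.*

(ii) *If $m\le\exp(n^c)$, then $\beta(2^n,m)\ge c\,(2+\ln(m/n))^{-28}\sqrt{n/m}$.*

(iii) *For every $\delta>0$ there is $c_\delta>0$ such that $\beta(2^n,m)\ge c_\delta(n/m)^{1/2+\delta}$ whenever $n\ge1/c_\delta$ and $m\le\exp(c_\delta n)$.*

**Proof.** For (i), take $D=D_0$ and $b=1+\lceil\ln t\rceil$, so that $t^{-56/b}\ge e^{-56}$. For large $n$ we have $\ln t\le2c\ln n/\ln\ln n$ and $\ln b\le\ln\ln n$. Hence (3.7) holds if $c$ is small. The upper bound is (2.1).

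For (ii), take $D=D_0$ and $b=2$. Then $t\le2+\ln(m/n)\le 2+n^c$, and (3.7) again holds if $c$ is small.

For (iii), take $b=2$ and $D=\max\{D_0,\lceil(m/n)^{\delta/6}\rceil\}$. Then $t\le2+6/\delta$ and $D^6\le C(m/n)^\delta$. Condition (3.7) now only requires $n/\ln D$ to exceed a constant depending on $\delta$, which holds if $c_\delta$ is small. ∎

An exponential restriction on $m$ in (iii) cannot be avoided for small $\delta$. Indeed, (2.2) gives $\beta(2^n,m)\le Cm^{-3/5}$ as soon as $m\ge2^{5n}$.

## 4 Consequences for the branch and bound method

### 4.1 The number of subsets

Partitioning reduces the bias because it makes the sets smaller. We now ask how much partitioning a better bound could save.

Let $|X|=N$, and let the costs have an arbitrary finitely supported joint law on $[0,1]^X$. As in [14, section 3.3], a deterministic partition rule generates a tree $T(X)$ whose leaves are singletons. We assume that each step divides a set into two parts. Every $S\in T(X)$ has its own estimate $\xi_S$, and we put $L(S)=\mathbf E\xi_S$. We make two assumptions.

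**(B1)** The estimate $\xi_S$ is a function of the costs of the actions of $S$ in $m$ independent scenarios, and $L(S)\le F^*(S)$ for every law.

**(B2)** If $S'\subset S$ are sets of the tree, then $L(S')\ge L(S)$ for every law.

The interchange estimate satisfies both assumptions.

**Theorem 4.1** *Let $n$ and $m$ be as in Corollary 3.5(i), and let $N\ge2^n$.*

(i) *For every such tree and all estimates satisfying (B1) and (B2), there is a law under which every partition $\mathcal P$ of $X$ into at most $cN2^{-n}$ sets of the tree has*
$$\min_{S\in\mathcal P}L(S)\le F^*-c\sqrt{n/m}.$$

(ii) *Repeated halving gives a partition into at most $2N2^{-n}$ sets on which the interchange bound is at least $F^*-\sqrt{n/m}$ for every law.*

**Proof.** For (ii), halve until all sets have at most $2^n$ elements and apply (2.1).

For (i), call a set of the tree *large* if it has at least $2^n$ elements, and let $V\ge1$ be the number of large sets. Dividing all of them leaves $V+1$ sets of size less than $2^n$. Hence $V\ge N2^{-n-1}$. The minimal large sets are disjoint, and every large set contains one of them.

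Take the problem used for Corollary 3.5(i). It has $\alpha\ge c\sqrt{n/m}$ and forces a bias of at least $\gamma_0\alpha$, where $\gamma_0>0$ is an absolute constant. Map each minimal large set $S$ onto the actions of this problem. By Theorem 3.4 and (B1), there is a law of the costs on $S$ with

$$|F^*(S)-1/2|\le\alpha,\qquad L(S)\le F^*(S)-\gamma_0\alpha.$$

Divide $[1/2-\alpha,1/2+\alpha]$ into $\lceil4/\gamma_0\rceil$ intervals of length at most $\gamma_0\alpha/2$. Classify the minimal large sets by the interval that contains $F^*(S)$. For some class, at least $V/\lceil4/\gamma_0\rceil$ large sets contain a member of that class.

Give the members of this class their chosen laws, independently, and give all other actions the cost 1. By (B1), the bounds on the members are unchanged. The overall value $F^*$ lies in the interval of the class, so every member $S$ satisfies

$$L(S)\le F^*-\gamma_0\alpha/2.$$

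By (B2), this inequality also holds for every set of the tree that contains a member. A partition on which all bounds exceed $F^*-\gamma_0\alpha/2$ must have divided each of these sets. It therefore has more than $V/\lceil4/\gamma_0\rceil\ge cN2^{-n}$ elements. ∎

The partition in (i) may be chosen with full knowledge of the law, and the values $L(S)$ may be known exactly. So the conclusion does not depend on how record sets are selected or how observations are allocated. In particular, when its confidence intervals cover their targets, the error estimate (3.3) of [14] is at least $c\sqrt{n/m}$ until more than $cN2^{-n}$ subsets have been formed.

### 4.2 Bounds with a tuned parameter

Our results concern bounds that are the expectation of one estimate. A supremum of expectations, such as the optimized dual bound of [14, section 4.2], may use more than $m$ scenarios to tune its parameter. This distinction matters.

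**Remark.** *Let $N\ge3$ and $\varepsilon=(\ln N)/m$. For $u\in[0,1]$ put*

$$\xi_u=u-\varepsilon\sum_{x\in X}\prod_{k=1}^m\big(1+u-f(x,\theta_k)\big).$$

*Every $\xi_u$ is valid, and $\max\{0,\sup_u\mathbf E\xi_u\}\ge F^*-2\varepsilon$.*

**Proof.** We have $\mathbf E\xi_u=u-\varepsilon\sum_x(1+u-F(x))^m\le u$, which gives validity for $u\le F^*$. For $u>F^*$, Bernoulli's inequality gives $\mathbf E\xi_u\le u-\varepsilon m(u-F^*)\le F^*$.

If $F^*\ge\varepsilon$, take $u=F^*-\varepsilon$. The sum is then at most $N(1-\varepsilon)^m\le1$, so $\mathbf E\xi_u\ge F^*-2\varepsilon$. If $F^*<\varepsilon$, the bound zero suffices. ∎

If $u$ is instead chosen from the same $m$ scenarios, the result is again a single estimate, and Theorem 3.4 applies to it.

## 5 Conclusions

For a fixed number of actions, and for linear costs in moderate dimension, the bias of the interchange bound can be reduced from order $m^{-1/2}$ to order $m^{-1}$. For general problems with $2^n$ actions, in the range (1.1), its worst-case bias is within a constant factor of the least possible. In the same range, valid monotone sampled bounds cannot improve the worst-case relation between accuracy and the number of subsets by more than constants.

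These statements concern at most $m$ independent scenarios from an unknown law. They do not cover sampling schemes or corrections that use knowledge of the law, and the examples rely on dependence between the costs of different actions. Our constants are very small, so the results leave room for useful corrections at practical problem sizes.

Two questions remain. We do not know the exact order of $\beta(2^n,m)$ when $m$ lies beyond the range (1.1) and is at most exponential in $n$. It would also be valuable to know whether the lower bound persists for facility location or pollution control models of size polynomial in $n$.
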